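# The Latent Causal Core of Domain Counterfactual Classes Closed under Composition and Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain counterfactual describes what an observation would have been in another domain. Invertible latent causal models answer this query by postulating a causal order. We postulate none and determine how much causal structure a class of counterfactual maps contains. We assume that the class is a group of measurable bijections preserving null sets, and that it is *closed under pooling*: it can approximate the mixture of any two densities that it connects. We do not assume smoothness or identifiability.

We prove that, up to null sets, every such class splits the data into unchanged *content*, a *causal core*, and a *residual*. The core is an essentially unique well-ordered sequence, possibly empty or infinite, of latent variables on lines or circles with monotone autoregressive mechanisms.

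Two classifications follow. First, if the class can approximate every density, then at sufficiently fine finite resolution, $n\ge3$ independent observations from a nonatomic distribution can be paired with their shuffled counterfactuals in exactly $1$, $2$, $n$, $2n$ or $n!$ ways. Second, for every class satisfying our assumptions, we determine which counterfactual features a finite-sample goodness-of-fit test can verify. They are the functions of the content and, on content values of positive probability, of the first causal variable when it lies on an oriented line.

## 1 Introduction

Suppose that we have unpaired images from two hospitals and want to know how a patient scanned at the first would have appeared at the second. Kulinski et al. [2023] study this query in the invertible latent domain causal model (ILD), where domains differ in some mechanisms of a latent causal model and share an observation function. They propose a canonical form with the intervened variables last. They argue that counterfactuals can be estimated without recovering the latent causal model, and they select models by distribution fit.

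Their work raises two questions that no single model can settle. How much causal structure does counterfactual estimation need? Some entirely different restriction on the maps might be equally expressive and still remove much of the ambiguity. And what does a good distribution fit establish about the counterfactuals?

We answer both questions for classes of invertible maps that preserve null sets and share two properties with the nonparametric canonical ILD. They are groups under composition, and they can approximate the result of pooling two domains. For such classes, our contributions are as follows.

1. We prove a decomposition into content, causal core and residual (Theorem 1). The class determines the latent variables and their order. The variables are measurable, and there may be infinitely many.
2. We count the compatible pairings of $n\ge3$ distinct observations sampled with a shared content and shared initial causal variables. At sufficiently fine resolution the count is $1$, $2$, $n$, $2n$ or $n!$ (Theorem 2). A class that excludes even one pairing therefore has a further scalar causal variable.
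3. We characterize the features whose counterfactuals can be verified from finitely many independent target samples (Theorem 3).

**Notation** Let $(\mathcal X,\lambda)$ be a standard Borel probability space, for example $\mathbb R^m$ with a Gaussian measure. Let $\mathcal P$ be the set of probability measures with a density relative to $\lambda$, and $\|P-Q\|$ the $L^1$ distance between densities. We write $TP$ for a pushforward. For $\xi=(x_1,\dots,x_n)$, let $T\xi=(Tx_1,\dots,Tx_n)$ and $\xi_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. All statistics are Borel. Identities between statistics, including "is a function of", hold up to null sets, which may depend on the map $T$ involved.

## 2 Background

**Invertible Latent Domain Causal Models** An ILD generates domain $d$ as $g(f_d(\epsilon))$, where $\epsilon\sim\mathcal N(0,I_m)$, $g$ is invertible, and $f_d$ is invertible and autoregressive. Its domain counterfactuals are the maps $g\circ f_{d'}\circ f_d^{-1}\circ g^{-1}$. In canonical form, $f_1=\mathrm{Id}$ and every $f_d$ fixes the first $m-k$ coordinates.

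**Four Kinds of Scalar Variable** We regard $[0,1)$ as a subset of either the interval $[0,1]$ or the circle $\mathbb R/\mathbb Z$. Each kind in Table 1 has a relation. The *pattern* of a tuple of distinct points is the relation induced on its indices.

Table 1: The four kinds. The last column counts the permutations preserving the pattern of $n\ge3$ points.

| Kind | Mechanisms | Relation | Symmetries |
|---|---|---|---|
| Oriented line | increasing homeomorphisms of $[0,1]$ | order | $1$ |
| Unoriented line | homeomorphisms of $[0,1]$ | betweenness | $2$ |
| Oriented circle | orientation-preserving circle homeomorphisms | cyclic order | $n$ |
| Unoriented circle | circle homeomorphisms | one pair separates another | $2n$ |

We use the following result of Cameron [1976]. See also Ackerman et al. [2017].

**Cameron's Theorem.** *Let $\Gamma$ be a closed subgroup of the symmetric group of $\mathbb N$ that is transitive on $n$-element subsets for every $n$. Then $\Gamma$ is either the whole symmetric group or, after identifying $\mathbb N$ with $\mathbb Q\cap(0,1)$, the automorphism group of one of the four relations in Table 1. In these four cases, its orbits on injective tuples are exactly the patterns.*

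## 3 Related Work

**Counterfactual Identifiability** Increasing triangular transports between densities exist and are unique [Rosenblatt, 1952, Bogachev et al., 2005]. Monotonicity accordingly identifies counterfactuals when the causal order is given [Nasr-Esfahany et al., 2023, Javaloy et al., 2023, Chen and Du, 2025]. Zhou et al. [2024], the published version of Kulinski et al. [2023], bound the counterfactual error of ILDs in terms of fit and sparsity. These works start from an ordered model, whereas we derive the order.

**Groups of Transport Maps** Xi and Bloem-Reddy [2023] and Braun et al. [2026] describe ambiguity through measure-preserving transformations. Dance and Bloem-Reddy [2024] organize counterfactual maps into group-valued cocycles. De Lara and Ganassali [2025] compare the algebraic properties of triangular, optimal and quantile-preserving transports. We take the group viewpoint from this literature and classify the structures that arise under pooling, including those that are only partly identified.

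**Mathematical Sources** Theorem 1 is a measurable, iterated form of Cameron's theorem, which Ackerman et al. [2017] previously connected to exchangeable random structures. Its shape follows the Furstenberg–Zimmer theorem [Zimmer, 1976, Furstenberg, 1977]. That theorem concerns measure-preserving actions, while our groups move densities and our steps are scalar. Lemma 2 uses the polarization argument of Halmos [1946]. One lower bound in Theorem 3 hides dependence in rapid oscillations, an idea familiar from conditional independence testing [Shah and Peters, 2020].

## 4 Counterfactual Classes

### 4.1 Composition and Pooling

**Definition 1** (Counterfactual Class)**.** *A* counterfactual class *is a set $G$ of Borel bijections of $\mathcal X$ with the following properties.*

1. [Null Sets] *For each $T\in G$, the measures $T\lambda$ and $\lambda$ have the same null sets.*
2. [Composition] *$G$ is a group.*
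3. [Pooling] *For all $P\in\mathcal P$ and $T\in G$, $\ \inf_{S\in G}\|SP-\tfrac12(P+TP)\|=0$.*

*Its* content *is a statistic $c:\mathcal X\to[0,1]$ generating the $\sigma$-algebra of sets that every $T\in G$ preserves up to null sets. The class is* universal *if $c$ is constant.*

The content exists because $L^2(\lambda)$ is separable.

**Discussion of Assumptions** Counterfactuals from $d$ to $d'$ and from $d'$ to $d''$ compose to the counterfactual from $d$ to $d''$. Composition says that admissible shifts can be freely chained and reversed. Pooling says that the class can still approximately fit the data if two hospitals are recorded under one label. Pooling is a nonparametric assumption, and the next lemma gives its exact strength.

**Lemma 1** (Expressivity)**.** *If $P,Q\in\mathcal P$ and $cP=cQ$, then $\inf_{T\in G}\|TP-Q\|=0$.*

See Appendix A.1 for the proof. The conclusion of Lemma 1 also implies pooling. In particular, every group of null-set-preserving maps that can approximate all densities from one base density is a universal class.

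### 4.2 Bags of Observations

**Definition 2** (Autonomous Statistic and Bag)**.** *A statistic $\pi$ is* autonomous *if $c$ is a function of $\pi$ and, for each $T\in G$, the statistics $\pi$ and $\pi\circ T$ are functions of each other. Let $P_y$ be the conditional law of $P$ given $\pi=y$. A* bag *over $\pi$ is a tuple with law*
$$P^{[n]}=\int P_y^{\otimes n}\,d(\pi P)(y).$$
*A statistic $F$ of bags is* invariant *if, for each $T\in G$, $F(T\xi)=F(\xi)$ for $\lambda^{[n]}$-almost every $\xi$.*

The members of a bag share their value of $\pi$ and are otherwise independent. When $\pi$ is constant, a bag is an ordinary independent sample.

**Lemma 2** (Symmetric Invariants)**.** *Every bounded invariant statistic of bags that is symmetric in its arguments is a function of the content.*

See Appendix A.2 for the proof.

## 5 Analysis of Counterfactual Classes

### 5.1 Canonical Decomposition

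**Theorem 1** (Content, Causal Core and Residual)**.** *Let $G$ be a counterfactual class. There are statistics $u_\beta$ and $r$ with values in $[0,1)$, and a countably valued function $\kappa(c)$ whose values are countable ordinals, with the following properties. Here $u_\beta=0$ for $\beta\ge\kappa(c)$, and each $\pi_\beta=(c,u_{<\beta})$ is autonomous.*

1. [Coordinates] *The map $(c,u,r)$ is injective on a set of full measure. Under $\lambda$ and given $c$, the variables $u_\beta$ with $\beta<\kappa(c)$ are independent and uniform. Depending on $c$, the residual $r$ is either absent, meaning $r=0$, or uniform and independent of them.*
2. [Causal Core] *For $\beta<\kappa(c)$, the variable $u_\beta$ has a kind from Table 1 that depends only on $\beta$ and $c$. Every $T\in G$ satisfies*
$$c\circ T=c,\qquad u_\beta\circ T=\psi_{T,\beta}(c,u_{<\beta};u_\beta),\tag{1}$$
*where $\psi_{T,\beta}(c,u_{<\beta};\cdot)$ is a mechanism of that kind.*
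3. [Completeness] *Every invariant statistic of bags over $\pi_\beta$ is a function of the content and the pattern of the $u_\beta$-values. For $\beta\ge\kappa(c)$ the pattern is defined to be empty, so the statistic is a function of the content alone.*
4. [Uniqueness] *Let $(v_\beta)_{\beta<\kappa'(c)}$ be another such sequence of conditionally independent uniform variables satisfying (1), with mechanisms of any of the four kinds. Then $\kappa'\le\kappa$ and $v_\beta=\pm u_\beta+b_\beta \pmod 1$, where the sign and $b_\beta$ are functions of $\pi_\beta$.*

See Appendices B.1 and B.2 for the proof. We label the tuples of an infinite bag by their invariants. Lemma 2 makes all subsets of the same size isomorphic, so Cameron's theorem applies. It yields either a new scalar variable or the absence of any further invariant. We add the variable to $\pi$ and repeat.

The core is finite for smooth universal classes that can move a point in every direction.

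**Proposition 1** (Size of the Core)**.** *Let $G$ be a universal class of smooth diffeomorphisms of $\mathbb R^m$, with $\lambda$ equivalent to Lebesgue measure. Suppose that $G$ contains a smooth $m$-parameter family $T_\theta$ with $T_0=\mathrm{Id}$ such that, for some $x_0$, the map $\theta\mapsto T_\theta x_0$ has invertible derivative at $0$. Then $\kappa\le m$.*

See Appendix B.3 for the proof.

### 5.2 Five Levels of Ambiguity

Suppose that we observe a bag $\xi$ and its counterfactuals $T\xi$ without their pairing. For a finite Borel partition $\alpha$ of $\mathcal X$, let $\alpha(\xi)$ be the product of the cells containing the entries of $\xi$.

**Definition 3** (Compatible Pairing)**.** *A permutation $\sigma$ is* compatible at resolution $\alpha$ *if some $S\in G$ satisfies*
$$\lambda^{[n]}\big(\alpha(\xi)\cap S^{-1}\alpha((T\xi)_\sigma)\big)>0.$$

**Theorem 2** (Classification of Ambiguity)**.** *Let $G$ be a counterfactual class, $T\in G$, and $\xi\sim\lambda^{[n]}$ a bag over $\pi_\beta$. Let $H(\xi)$ be the group of permutations preserving its pattern. Almost surely on the event that the entries are distinct, the following hold.*

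1. *For any fixed $\alpha$, every $\sigma\in H(\xi)$ is compatible.*
2. *Along a fixed refining sequence of partitions, depending only on $G$ and $\beta$, eventually no other permutation is compatible.*
3. *If $\mathcal X$ is Polish and $G$ consists of homeomorphisms, then for each $\sigma\in H(\xi)$ there are $S_j\in G$ with $S_j\xi\to(T\xi)_\sigma$.*

*For $n\ge3$, the size of $H(\xi)$ is $1$, $2$, $n$ or $2n$ when $\beta<\kappa(c)$, according to the kind of $u_\beta$. It is $n!$ when $\beta\ge\kappa(c)$.*

See Appendix B.4 for the proof. For a universal class, $\beta=0$ covers ordinary independent samples. No such class leaves, for instance, $n^2$ or $2^n$ pairings for large $n$. Either two suitably chosen pairs determine all the others, or $n-1$ pairs are needed.

The smallest level of ambiguity gives back the canonical ILD.

**Corollary 1** (Canonical Form from Two-Point Identifiability)**.** *Let $G$ be a counterfactual class of homeomorphisms of a Polish space. Suppose there are no $x\ne x'$ and $S_j\in G$ with $S_jx\to x'$ and $S_jx'\to x$. Then the residual is absent and every causal variable is an oriented line. Moreover, for $P\in\mathcal P$ and $T,T'\in G$, the equality $TP=T'P$ implies $T=T'$ $P$-almost everywhere.*

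In this case, let $g$ invert $(c,(\Phi^{-1}(u_\beta))_{\beta<\kappa(c)})$, where $\Phi$ is the Gaussian distribution function. Each $g^{-1}\circ T\circ g$ fixes the content and is increasing and autoregressive in the later variables. This is the canonical form, with a measurable $g$ and a number of variables that may be infinite or depend on the content.

### 5.3 What Distribution Fit Can Verify

**Definition 4** (Verifiable Feature)**.** *A bounded statistic $h:\mathcal X\to\mathbb R$ is* verifiable *if, for all $P\in\mathcal P$, $T^*\in G$ and $\varepsilon>0$, some test based on finitely many independent target samples*

- *accepts with probability at least $2/3$ when the target is $T^*P$, and*
- *accepts with probability at most $1/3$ when the target is $TP$, for every $T\in G$ with $\int|h\circ T-h\circ T^*|\,dP\ge\varepsilon$.*

The test and its sample size may depend on $G$, $h$, $P$, the candidate $T^*$ and $\varepsilon$.

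**Theorem 3** (Characterization of Verifiable Features)**.** *Let $G$ be a counterfactual class. Let $\mathcal A$ be the set of content values $a$ such that $\lambda(c=a)>0$, $\kappa(a)\ge1$, and $u_0$ is an oriented line at $a$. A bounded statistic is verifiable if and only if it is a function of*
$$\rho=\big(c,\ u_0\,\mathbf 1\{c\in\mathcal A\}\big).$$

See Appendix B.5 for the proof.

**Discussion of Results** Within Definition 1, causal structure cannot be traded for some other kind of constraint. Any restriction that helps to pair the members of a bag, or that makes a feature beyond the content verifiable, implies a scalar latent variable with monotone mechanisms. A modeller need not name this variable, but choosing the class has already fixed it.

## 6 Examples

**Canonical ILDs** Fix $g$ and $1\le k\le m$, and let $\lambda$ be the law of $g(\epsilon)$. Take all maps $g\circ f\circ g^{-1}$, where $f$ is an increasing autoregressive bijection that preserves null sets in both directions and fixes the first $m-k$ coordinates. Conditional Rosenblatt transformations give pooling, after an arbitrarily small perturbation that makes the conditional densities positive. The content is $z_{\le m-k}$, the core consists of $k$ oriented lines, and there is no residual.

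If $k<m$, the content is nonatomic, so the verifiable features are exactly the functions of $z_{\le m-k}$. If $k=m$, they are exactly the functions of $z_1$. Thus, without further regularity, distribution fit cannot verify any intervened variable of a sparse ILD, even when $g$ is known.

**The Four Kinds** The four mechanism groups in Table 1, restricted to diffeomorphisms, are universal classes. Each has one causal variable, of the corresponding kind. The circle kinds describe factors such as a rotation angle and have no counterpart in the ILD.

**Unrestricted Flows** For $m\ge2$, the diffeomorphisms of $\mathbb R^m$ can move any finite set of distinct points independently. The core is empty and all $n!$ pairings are compatible. The diffeomorphisms $(z,w)\mapsto(\psi(z),\Psi(z,w))$ of $\mathbb R\times\mathbb R^2$ with $\psi$ increasing have core $z$ and residual $w$.

## 7 Conclusion

Every group of null-set-preserving counterfactual maps that is closed under pooling has an essentially unique latent causal core. The core determines both the ambiguity of pairing and the features that finite-sample tests can verify. The canonical ILD with increasing mechanisms is the case of oriented lines without a residual.

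## References

N. Ackerman, C. Freer, A. Kwiatkowska, and R. Patel. A classification of orbits admitting a unique invariant measure. *Annals of Pure and Applied Logic*, 2017. arXiv:1412.2735.

V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 196, 2005.

M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

P. J. Cameron. Transitivity of permutation groups on unordered sets. *Mathematische Zeitschrift*, 148:127–139, 1976.

Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212, 2025.

H. Dance and B. Bloem-Reddy. Causal inference with cocycles. arXiv:2405.13844, 2024.

L. De Lara and L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.

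H. Furstenberg. Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions. *Journal d'Analyse Mathématique*, 31, 1977.

P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

A. Javaloy, P. Sánchez-Martín, and I. Valera. Causal normalizing flows: From theory to practice. *NeurIPS*, 2023.

S. Kulinski, Z. Zhou, R. Bai, M. Kocaoglu, and D. I. Inouye. Towards characterizing domain counterfactuals for invertible latent causal models. arXiv:2306.11281v1, 2023.

A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

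Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. *AISTATS*, 2023.

Z. Zhou, R. Bai, S. Kulinski, M. Kocaoglu, and D. I. Inouye. Towards characterizing domain counterfactuals for invertible latent causal models. *ICLR*, 2024.

R. J. Zimmer. Ergodic actions with generalized discrete spectrum. *Illinois Journal of Mathematics*, 20, 1976.

# Appendix

## A Auxiliary results and proofs of Section 4

Any family of measurable sets has an essential union and an essential intersection, each attained by a countable subfamily. For a set $D$ of bags, let $\widehat D$ be the essential union of the sets $S^{-1}D$ with $S\in G$. It is invariant and contains $D$ up to a null set.

### A.1 Proof of Lemma 1

Let $K(P)$ be the closure of the orbit $GP$ in $L^1(\lambda)$. Pooling, applied to $T_1P$ and $T_2T_1^{-1}$, shows that $K(P)$ contains the midpoint of $T_1P$ and $T_2P$. Hence $K(P)$ is convex, and so is $K(Q)$.

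Since $G$ acts by isometries, the distance between these two sets is
$$d=\inf_T\|TP-Q\|=\inf_T\|P-TQ\|.$$
Suppose $d>0$. By Hahn–Banach there is $f$ with $|f|\le1$ and $\int f\,d(P'-Q')\ge d$ for all $P'\in K(P)$ and $Q'\in K(Q)$. Every $f\circ T$ has the same property.

Choose $Q_j\in GQ$ with $\|P-Q_j\|\to d$. Write $P-Q_j=M_j-N_j$ for its positive and negative parts. For every $T\in G$,
$$0\le\int(1-f\circ T)\,dM_j+\int(1+f\circ T)\,dN_j\le\|P-Q_j\|-d\longrightarrow0.\tag{2}$$
Since $M_j\le P$, a subsequence converges weakly in $L^1$ to a measure $M$ of mass $d/2$. By (2), $f\circ T=1$ holds $M$-almost everywhere for every $T$.

Let $E$ be the essential intersection of the sets $\{f\circ T=1\}$. Then $M_j(E)\to d/2$ along the subsequence, while (2) with $T=\mathrm{Id}$ gives $N_j(E)\to0$. But $E$ is invariant, so $P(E)=Q(E)=Q_j(E)$. Thus $M_j(E)=N_j(E)$, a contradiction. ∎

### A.2 Proof of Lemma 2

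Autonomy gives $\pi\circ T=\bar T\circ\pi$, where $\bar T$ is invertible up to null sets. Uniqueness of disintegration gives $TP_y=(TP)_{\bar Ty}$. We also have $\int\|P_y-Q_y\|\,d(\pi P)\le2\|P-Q\|$, taking $Q_y=\lambda_y$ where it is undefined. Consequently,
$$P^{[n]}\ll\lambda^{[n]},\qquad T(P^{[n]})=(TP)^{[n]},\qquad\|P^{[n]}-Q^{[n]}\|\le(2n+1)\|P-Q\|.\tag{3}$$
In particular, $G$ preserves the null sets of $\lambda^{[n]}$.

Let $F$ be bounded, symmetric and invariant. By (3), $J(P)=\int F\,dP^{[n]}$ is continuous and $G$-invariant. Lemma 1 gives $J(P)=J(\lambda)$ whenever $cP=c\lambda$.

Fix a bounded function $w\ge1$ and a set $B$ of values of $\pi$. Define $P$ by $\pi P=\pi\lambda$, with $P_y\propto w\lambda_y$ for $y\in B$ and $P_y=\lambda_y$ otherwise. Then $cP=c\lambda$. Since $B$ is arbitrary, almost every $y$ satisfies
$$\int F\,w^{\otimes n}\,d\lambda_y^{\otimes n}=a(y)\Big(\int w\,d\lambda_y\Big)^n,\qquad a(y)=\int F\,d\lambda_y^{\otimes n}.$$
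Take $w=1+\sum_{i\le n}s_i\mathbf 1_{A_i}$, with positive rational $s_i$ and with the $A_i$ in a countable generating algebra. Comparing coefficients of $s_1\cdots s_n$ and using symmetry gives
$$\int_{A_1\times\dots\times A_n}F\,d\lambda_y^{\otimes n}=a(y)\prod_i\lambda_y(A_i).$$
Hence $F(\xi)=a(\pi(x_1))$. The function $a\circ\pi$ is invariant, so it is a function of $c$. ∎

## B Auxiliary results and proofs of Section 5

### B.1 Adding one causal variable

**Lemma 3.** *Let $U,V$ be random variables in $[0,1)$ whose laws are equivalent to the uniform law. Fix a kind. Suppose that, for independent copies $(U_i,V_i)$ and every $n$, the tuples $(U_i)_{i\le n}$ and $(V_i)_{i\le n}$ almost surely have the same pattern. Then $V=\psi(U)$ for a deterministic mechanism $\psi$ of that kind.*

*Proof.* Almost surely, $U_i\mapsto V_i$ is a bijection between dense sets that preserves the relation. It therefore preserves or reverses the linear or cyclic order, as the kind permits, and extends to a mechanism $\psi$. The closure of the sample is both the graph of $\psi$ and the support of the law of $(U,V)$. Hence $\psi$ does not depend on the sample and $V=\psi(U)$. ∎

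**Lemma 4** (One Step)**.** *Let $\pi$ be autonomous. The content values split into Borel sets, on each of which one of the following holds.*

- [Point] *The laws $\lambda_y$ are point masses.*
- [Free] *The laws $\lambda_y$ are nonatomic, and every invariant statistic of bags is a function of $c$.*
- [Geometric] *There are a kind and a statistic $u$, uniform under $\lambda_y$, such that each $T\in G$ satisfies $u\circ T=\psi_T(\pi;u)$ with mechanisms of that kind. Every invariant statistic of bags is a function of $c$ and the pattern of $u$.*

*If $u=0$ in the first two cases, then $(\pi,u)$ is autonomous.*

*Proof.* Apply Lemma 2 to $\mathbf 1\{x_1=x_2\}$. Depending only on the content, $\lambda_y$ is either a point mass or nonatomic. We work on the second set of contents.

**Step 1: Types.** Let $t_n:\mathcal X^n\to[0,1]$ generate the invariant $\sigma$-algebra of $\lambda^{[n]}$, and call $t_n(\xi)$ the *type* of $\xi$. Types have three properties.

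(a) The type of any rearranged subtuple is invariant, so it is a function of the type of the tuple.

(b) Sort the $n!$ numbers $t_n(\xi_\sigma)$. Each entry of the sorted list is a symmetric invariant. By Lemma 2, the list equals $\theta_{n,1}(c)\le\dots\le\theta_{n,n!}(c)$ for some Borel functions $\theta_{n,j}$.

(c) For each $j$, the set
$$E_{n,j}=\big\{\xi:\ \lambda_{\pi(x_1)}\{x:\ t_{n+1}(\xi,x)=\theta_{n+1,j}(c(x_1))\}>0\big\}$$
is invariant, because $T\lambda_y$ is equivalent to $\lambda_{\bar Ty}$. Membership in $E_{n,j}$ is therefore determined by the type.

**Step 2: Cameron's theorem.** Draw $y\sim\pi\lambda$ and then $x_1,x_2,\dots$ independently from $\lambda_y$. Give each injective tuple of indices the type of the corresponding observations. Almost surely, (a)–(c) hold for all these tuples. By independence, an $n$-tuple also has a one-point extension of type $\theta_{n+1,j}(c)$ exactly when it lies in $E_{n,j}$.

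Let $\Gamma$ be the closed group of permutations of $\mathbb N$ preserving all types. By (c), two tuples of equal type have one-point extensions of the same types. Extend them alternately, each time adding the least missing index on one side. By (a), the resulting bijection belongs to $\Gamma$. Thus the orbits of $\Gamma$ on injective tuples are exactly the types.

By (b), any two $n$-element sets can be ordered to have equal type. Hence $\Gamma$ is transitive on $n$-element sets, and Cameron's theorem applies. In the four cases of Table 1 and the symmetric case, the number of types of quadruples is respectively $24$, $12$, $6$, $3$ and $1$. By (b), the case is a Borel function of $c$. The symmetric case has one type for every $n$, which is the free case. From now on, fix one of the four kinds.

**Step 3: An invariant relation.** Let $q$ be the arity of the relation of this kind. For $J\subseteq\{1,\dots,q!\}$, let $R_J$ be the set of $q$-tuples whose type is $\theta_{q,j}(c)$ for some $j\in J$.

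For each $n$, the event that $R_J$ induces a pattern of our kind on a bag of size $n$ is symmetric and invariant. By Lemma 2 it is determined by $c$. By Step 2, some $J$ works for all $n$. Choose the first such $J$, which is a Borel function of $c$, and call the resulting invariant relation $R$.

Given $c$, the type of a tuple determines its $R$-pattern. Every pattern occurs, by rearrangement. By Cameron's theorem there are as many types as patterns. Hence the content and the $R$-pattern determine the type.

**Step 4: A coordinate.** Use $x_1,x_2,x_3$ as reference points to obtain a linear order on the remaining points.

- For an order, use $R$ itself.
- For betweenness, choose the direction in which $x_1$ precedes $x_2$.
- For a cyclic order, cut the circle at $x_1$.
- For separation, orient the circle by $(x_1,x_2,x_3)$ and cut it at $x_1$.

The comparison of two points depends only on the restriction of $R$ to those points and the references. The resulting order induces $R$ on the remaining points.

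Write $\lambda_y^{\otimes3}$ as the law of $s(y,\omega)$, with $s$ Borel and $\omega$ uniform. By Fubini, we can fix one $\omega$ for which the preceding statements hold almost surely with references $s(y,\omega)$. This gives a Borel relation $\prec$ that almost surely orders each bag linearly and induces $R$. Define
$$u(x)=\lambda_{\pi(x)}\{x':x'\prec x\}.$$
The integral $\int u^n\,d\lambda_y$ is the probability that a specified one of $n+1$ independent points is the largest, which is $1/(n+1)$. So $u$ is uniform under $\lambda_y$. Transitivity shows that $x\prec x'$ almost surely implies $u(x)\le u(x')$, and ties have probability zero. The $R$-pattern is therefore the pattern of $u$.

**Step 5: Mechanisms.** Fix $T\in G$. Under $\lambda_y$, the law of $u\circ T$ is equivalent to the uniform law, since $T\lambda_y$ is equivalent to $\lambda_{\bar Ty}$. Because $R$ is invariant, Lemma 3 applies to $(u,u\circ T)$ for almost every $y$. This gives $u\circ T=\psi_T(\pi;u)$.

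Thus $(\pi,u)\circ T$ is a function of $(\pi,u)$. The same statement for $T^{-1}$ gives autonomy. ∎

### B.2 Proof of Theorem 1

**Existence.** Start with $\pi_0=c$. Given $\pi_\beta$, obtain $u_\beta$ from Lemma 4. At a countable limit ordinal, the $\sigma$-algebra of $\pi_\beta$ is generated by the earlier ones, so $\pi_\beta$ is autonomous.

Let $N_\beta$ be the set on which step $\beta$ is geometric. It is determined by the content. A point or free step adds nothing to $\pi_\beta$, so that case persists and the sets $N_\beta$ decrease.

The functions $(u_\beta-\frac12)\mathbf 1_{N_\beta}$ are pairwise orthogonal, because each has conditional mean zero given $\pi_\beta$. Since $L^2(\lambda)$ is separable, $N_\gamma$ is null for some countable $\gamma$. Let $\kappa(c)\le\gamma$ be the first step that is not geometric.

Fix a Borel injection $e:\mathcal X\to[0,1]$ and put
$$r(x)=\lambda_{\pi_\gamma(x)}\{x':e(x')<e(x)\}.$$
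In the point case, $r=0$ and $\pi_\gamma$ determines $x$. In the free case, $r$ is uniform given $\pi_\gamma$, and $e(x)$ is the corresponding conditional quantile. This proves part 1. Parts 2 and 3 follow from Lemma 4.

**Uniqueness.** Use induction on $\beta$, working on the contents with $\kappa'(c)>\beta$. By the inductive hypothesis, $(c,v_{<\beta})$ and $\pi_\beta$ determine each other there. Every mechanism in Table 1 preserves separation on the circle. The separation pattern of $v_\beta$ is therefore an invariant statistic of bags over $\pi_\beta$.

The point case is impossible, since $v_\beta$ is conditionally uniform. The free case is impossible, since the separation pattern of a quadruple is not constant. Hence $\beta<\kappa(c)$.

Label a quadruple in increasing order of $u_\beta$. By part 3, its two mutually separating pairs for $v_\beta$ are determined by the content. They are $12|34$, $14|23$ or $13|24$. Now consider five points in increasing order.

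- The first option makes $\{1,2\}$ separate every two of $3,4,5$.
- The second makes $\{1,5\}$ separate every two of $2,3,4$.

Both are impossible, because two points cut a circle into only two arcs. So $u_\beta$ and $v_\beta$ have the same separation patterns. By Lemma 3 they are related, given $\pi_\beta$, by a circle homeomorphism. It preserves the uniform law, so it has the form $s\mapsto\pm s+b$. ∎

### B.3 Proof of Proposition 1

Consider tuples of statistics that are functions of $\pi_\beta$ and are smooth near a point $x$. Let $d_\beta(x)$ be the largest rank of their derivative at $x$. By autonomy, $d_\beta$ is constant on the orbit of $x_0$, which contains a neighborhood of $x_0$. This constant lies in $\{0,\dots,m\}$ and is nondecreasing in $\beta$. It suffices to show that $d_{\beta+1}>d_\beta$ for $\beta<\kappa$.

Suppose they are equal. Choose a function $p$ of $\pi_\beta$, with values in $\mathbb R^{d_\beta}$, that is a submersion with connected level sets on a small neighborhood $W$ of $x_0$. For a smooth probability density $w$ supported near $0$, put
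$$f_w(x)=\int u_\beta(T_\theta x)\,w(\theta)\,d\theta.$$
This is a function of $\pi_{\beta+1}$, by autonomy. The substitution $x'=T_\theta x$ shows that it is smooth on $W$, provided $W$ and the support of $w$ are small.

Equality of the ranks makes the derivative of $f_w$ vanish along the level sets of $p$. So $f_w$ is a function of $p$ on $W$. As $w$ concentrates at $0$, $f_w\to u_\beta$ in measure. Thus $u_\beta$ agrees on $W$ with a function of $\pi_\beta$. This contradicts its conditional uniformity, since $\lambda(W)>0$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For $\sigma\in H(\xi)$, the bags $\xi$ and $(T\xi)_\sigma$ have the same content and pattern. By completeness, they almost surely either both belong to a given invariant set or both lie outside it.

For part 1, let $C,D$ be product cells such that $C\cap S^{-1}D$ is null for every $S\in G$. Then $C\cap\widehat D$ is null. If $\xi\in C$, $(T\xi)_\sigma\in D$ and $\sigma\in H(\xi)$, then almost surely $\xi\in C\cap\widehat D$. This event is therefore null, and there are only finitely many choices of $C$, $D$ and $\sigma$.

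For part 2, let $\alpha_j$ record the case and kind at step $\beta$, together with the dyadic interval of length $2^{-j}$ containing $u_\beta$. In the free case there is nothing to prove. In the geometric case, for large $j$ these intervals separate the entries of $\xi$, and also those of $T\xi$. The pattern is then constant on $\alpha_j(\xi)$ and on $\alpha_j((T\xi)_\sigma)$. Since every $S\in G$ preserves patterns, compatibility forces $\sigma\in H(\xi)$.

For part 3, let $B$ range over a countable base of $\mathcal X^n$. Each set $\bigcup_{S\in G}S^{-1}B$ is open and invariant. Almost surely, it contains $\xi$ whenever $B$ contains $(T\xi)_\sigma$. So $(T\xi)_\sigma$ lies in the closure of $G\xi$.

The counts follow from Table 1. ∎

*Proof of Corollary 1.* Take $n=2$ and $T=\mathrm{Id}$. In the free case, and for every kind except the oriented line, the transposition belongs to $H(\xi)$. Part 3 of Theorem 2 excludes these cases.

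If $TP=T'P$, then $S=T^{-1}T'$ preserves $P$. Suppose inductively that $S$ fixes $\pi_\beta$ $P$-almost everywhere. Its mechanism for $u_\beta$ is then an increasing homeomorphism preserving the conditional law of $u_\beta$ under $P$. The recurrent points of an increasing homeomorphism are fixed, so Poincaré recurrence shows that $S$ fixes $u_\beta$. Hence $S$ fixes all coordinates $P$-almost everywhere. ∎

### B.5 Proof of Theorem 3

Assume $|h|\le1$. Put $Q=T^*P$ and $S=T(T^*)^{-1}$. A test must accept $Q$ and reject $SQ$ whenever
$$\operatorname{err}_Q(S)=\int|h\circ S-h|\,dQ\ge\varepsilon.$$

**Sufficiency.** Let $h$ be a function of $\rho$ and put $\eta=\varepsilon/6$. Outside $\{c\in\mathcal A\}$ we have $h\circ S=h$. Choose a finite $\mathcal A_0\subseteq\mathcal A$ with $Q(c\in\mathcal A\setminus\mathcal A_0)<\eta$. On $\{c\in\mathcal A_0\}$, approximate $h$ within $\eta$ in $L^1(Q)$ by a function $h'$ of $(c,u_0)$ that is $L$-Lipschitz in $u_0$ for some $L$. Define
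$$D(Q')=\int_{c\in\mathcal A_0}|h-h'|\,dQ'+L\sum_{a\in\mathcal A_0}\int_0^1\big|(Q'-Q)(c=a,\ u_0\le t)\big|\,dt.$$
On $\{c=a\}$, the map $S$ acts increasingly on $u_0$, so the sets $\{u_0\le t\}$ and $\{u_0\circ S\le t\}$ are nested. For $Q'=SQ$, the last integral therefore equals $\int_{c=a}|u_0\circ S-u_0|\,dQ$. The triangle inequality gives
$$\operatorname{err}_Q(S)\le3\eta+D(SQ).$$
Thus $D(Q)\le\varepsilon/6$, whereas $D(SQ)\ge\varepsilon/2$ for every alternative. Evaluating $D$ at the empirical measure estimates it with mean absolute error $O(n^{-1/2})$, uniformly over the target. For large $n$, thresholding at $\varepsilon/3$ gives the test.

**Necessity.** Suppose $h$ is not a function of $\rho$. The statistic $\rho$ is autonomous, and we disintegrate over it. There are $s<t$ such that $A=\{h\le s\}$ and $B=\{h\ge t\}$ both have positive $\lambda_y$-measure for all $y$ in a set $Y_0$ of positive measure. In each of two cases, we construct $Q$ and $\varepsilon$ for which every test fails. We write $\varphi:\mathcal X^n\to[0,1]$ for the acceptance probability of a test with $\int\varphi\,dQ^{\otimes n}\ge2/3$.

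**Case 1: $Y_0$ contains no atom of $\rho\lambda$.** Let $\nu$ be $\rho\lambda$ conditioned on $Y_0$, and set
$$Q=\tfrac12\int\big(\lambda_y(\cdot\mid A)+\lambda_y(\cdot\mid B)\big)\,d\nu(y),\qquad\varepsilon=(t-s)/10.$$
Since $\nu$ is nonatomic, it carries independent uniform signs $\chi_1,\chi_2,\dots$. Put
$$Q_j=\big(1+\chi_j(\rho)(\mathbf 1_A-\mathbf 1_B)\big)Q.$$
Then $\rho Q_j=\rho Q$, and each conditional law of $Q_j$ is carried by $A$ or by $B$. The densities $dQ_j/dQ$ are bounded by $2$ and converge weakly to $1$ in $L^2(Q)$. Their $n$-fold tensor products also converge weakly to $1$. Fix $j$ with $\int\varphi\,dQ_j^{\otimes n}>0.6$.

By Lemma 1, choose $S$ with $\|SQ-Q_j\|<\delta$. For small $\delta$, the test accepts $SQ$ with probability above $1/2$.

A pair with law $Q^{[2]}$ lies in $A\times B$ with probability $1/4$. By (3), its image under $S$ lies in $A^2\cup B^2$ with probability at least $1-5\delta$. When both events occur, $S$ changes $h$ by at least $t-s$ at one of the two points. Hence
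$$2\operatorname{err}_Q(S)\ge(\tfrac14-5\delta)(t-s).$$
For small $\delta$ this gives $\operatorname{err}_Q(S)\ge\varepsilon$, so the test fails.

**Case 2: $Y_0$ contains an atom.** This atom is a content value $a\notin\mathcal A$ of positive probability. Step $0$ at $a$ is either free or geometric of a kind other than the oriented line. Shrink $A$ and $B$ to positive-measure subsets of $\{c=a\}$. In the geometric case, shrink them further so that their $u_0$-values lie in disjoint intervals. Set
$$Q=\tfrac12\big(\lambda(\cdot\mid A)+\lambda(\cdot\mid B)\big),\qquad\varepsilon=(t-s)/4.$$

Take $N>100n^2$. For $\xi\in\mathcal X^{2N}$, let $U(\xi)$ be the average of $\varphi$ over all ordered choices of $n$ distinct entries. If the entries are independent and their laws have average $\bar\mu$, then comparing sampling with and without replacement gives
$$\Big|\mathbb E\,U-\int\varphi\,d\bar\mu^{\otimes n}\Big|\le n^2/N<0.01.\tag{4}$$
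Hence $E=\{\xi\in A^N\times B^N:U(\xi)\ge0.6\}$ has positive measure.

For almost every $\xi\in E$, some permutation exchanges the two halves and preserves the pattern. We use reversal for the unoriented line, rotation by $N$ places for either circle, and any exchange in the free case. Choose a positive-measure subset $E'\subseteq E$ on which both the pattern and this permutation $\sigma$ are fixed. Put $E'_\sigma=\{\xi_\sigma:\xi\in E'\}$.

By completeness, $\widehat{E'_\sigma}$ contains almost every bag with content $a$ and this pattern. So some $S\in G$ makes $E''=E'\cap S^{-1}E'_\sigma$ a set of positive measure. For $\xi\in E''$,
$$U(\xi)\ge0.6,\qquad U(S\xi)\ge0.6,\qquad|h(Sx_i)-h(x_i)|\ge t-s\ \text{ for all }i.$$

Approximate $E''$ by a finite disjoint union of rectangles. For any $\delta>0$, this gives sets $C_i\subseteq\{c=a\}$ of positive measure such that $E''$ fills a fraction at least $1-\delta$ of $C_1\times\dots\times C_{2N}$. Let $P'$ be the average of the measures $\lambda(\cdot\mid C_i)$. By (4), the test accepts both $P'$ and $SP'$ with probability at least $0.6(1-\delta)-0.01$. Moreover,
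$$\int|h\circ S-h|\,dP'\ge(1-\delta)(t-s).$$

By Lemma 1, choose $R\in G$ with $\|RQ-P'\|<\delta$. For small $\delta$, the test accepts both $RQ$ and $SRQ$ with probability above $1/2$, and
$$\operatorname{err}_Q(R)+\operatorname{err}_Q(SR)\ge\int|h\circ S-h|\,d(RQ)\ge(t-s)/2.$$
One of the two errors is at least $\varepsilon$, so the test fails. ∎

## C Limitations

Definition 1 does not cover classes that lack pooling, such as the translations, or classes that are not closed under composition, such as gradients of convex functions in dimension at least two. The coordinates in Theorem 1 are only shown to be measurable, and we give no algorithm for finding them.

Our negative results concern finite resolution, limits of models and finite samples. They do not rule out identifying a residual from exactly known densities. For example, on $[0,1]^{\{\dots,-2,-1,0\}}$, take the increasing triangular diffeomorphisms that read and change only finitely many coordinates. This class is universal and is identified from exact densities. An invariant statistic of an independent sample is unchanged by altering finitely many coordinates, so it is constant by Kolmogorov's zero–one law, and the core is empty. The causal order in this example has no first variable. We leave open the classification of classes identified in this weaker sense.
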